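\documentclass[9pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Detectability Does Not Imply a Convergent Continuous or Semialgebraic Set-Membership Filter of Finite Order for Discrete-Time Systems With Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks whether a discrete-time nonlinear system whose exact set-membership filter converges must also have a convergent recursive filter that stores finitely many real numbers. For systems with known control inputs, the answer is negative for continuous and for semialgebraic filters. A polynomial control-affine system with three states, two inputs and one output is constructed that is incrementally input/output-to-state stable on an invariant box. Every filter of finite order whose update is continuous, or definable in an o-minimal structure, fails to converge along some noise-free trajectory of this system. The best worst-case asymptotic error of a continuous filter of order $m$ on this system is of exact order $(\log m)^{-1/2}$. A second polynomial system defeats all continuous filters although its incremental stability extends to additive disturbances on every state. In contrast, for Lipschitz systems on a compact invariant subset of $\R^n$ whose input is absent or takes finitely many values, detectability is necessary and sufficient, and a linear recursion of order $2n+1$ with a continuous readout converges.
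\end{abstract}

\section{Introduction}
When the noises acting on a system are described by bounds instead of distributions, the natural state estimate is the set of all states that agree with the model and the data \cite{Schweppe,BR}. The description of this exact set usually grows with time. Recursive set-membership filters (SMFs) therefore replace it by an ellipsoid, a zonotope, or another set with a fixed number of parameters (see, e.g., \cite{EC} and the comparison in \cite{HA}). Some accuracy is lost in this way. The question studied here is whether convergence can always be retained.

For linear systems, stable SMFs are available under detectability \cite{CWZ}. For nonlinear systems, Shamma and Tu \cite{ST} established local nondivergence and convergence under an observability condition. Bhattacharjee and Subbarao \cite{BS} designed an ellipsoidal filter from a state dependent coefficient (SDC) parameterization, called the SDC-SMF, and sketched similar properties for systems without inputs. They left open the theory for systems whose control enters through a state dependent, possibly non-square, matrix. We show that this extension meets an obstacle that has nothing to do with ellipsoids or linearization.

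The accepted nonlinear notion of detectability is incremental input/output-to-state stability (i-IOSS). It is necessary for robust state estimation \cite{SW,ART}, and it is sufficient if all past data may be stored \cite{KM}. Convergence results with bounded memory assume more. Moving horizon estimators with a fixed horizon use exponential detectability or a comparable contraction condition \cite{KM,Schiller}. Kazantzis--Kravaris/Luenberger (KKL) observers use autonomous, invertible dynamics \cite{AP,BAS,BABS}, or uniform distinguishability over a window \cite{TB}. On the negative side, certain stochastic filters are known to have no exact finite-dimensional realization \cite{HMS}, but this does not rule out an estimator that merely converges. We are not aware of an earlier detectable system for which convergence itself is impossible in every finite order.

The contributions of this note are as follows.
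\begin{enumerate}
\item We give a detectable polynomial system for which no continuous or definable filter of finite order converges (Theorem \ref{thm:main}). The failure occurs without noise, from arbitrarily small initial sets, and for time-varying filters as well. For continuous filters, it persists when i-IOSS is also required with respect to additive disturbances (Theorem \ref{thm:robust}).
\item For Lipschitz systems on a compact invariant set with finitely many input values, detectability is equivalent to the existence of a convergent filter of order $2n+1$ (Theorem \ref{thm:finite}). No invertibility, rank condition or exponential rate is needed.
\item For the first system, we determine the best worst-case asymptotic error of continuous filters of order $m$ up to constant factors (Theorem \ref{thm:rate}).
\end{enumerate}
The lower bounds use a topological analogue of the index problem of one-way communication \cite{KNR}, in the spirit of the dimension arguments in \cite{Abelson}. The new step is to make the resulting loss of information repeat forever inside a detectable system. Theorem \ref{thm:finite} adapts the generic eigenvalue argument of \cite{Coron,AP,BABS}, using box dimension as in \cite{SYC}.

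Section \ref{sec:prelim} formulates the problem and Section \ref{sec:main} proves the main results. Section \ref{sec:rate} treats the attainable accuracy, Section \ref{sec:example} applies the results to the SDC-SMF, and Section \ref{sec:conclusion} concludes.

\subsubsection*{Notation}
The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Component $i$ of $x_k$ is $x_{i,k}$, and $e_1=(1,0,0)$. The $l$th iterate of a map $\varphi$ is $\varphi^l$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual comparison functions. \emph{Definable} means definable in an o-minimal expansion of the real field \cite{vdD}. Semialgebraic maps are definable, and so are maps whose description also uses $\exp$ and $\log$ \cite{Wilkie}.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
The systems under study are
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k)+w_k,\qquad y_k=h(x_k)+v_k,
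\end{equation}
with state $x_k\in\D\subset\R^n$, known input $u_k\in\U\subset\R^q$, and output $y_k\in\R^p$.

\begin{assumption}\label{as:1}
The sets $\D$ and $\U$ are compact and nonempty, $f(\D\times\U)\subset\D$, and $f$, $h$ are Lipschitz on these sets with a constant $L\ge1$.
\end{assumption}

An \emph{$\epsilon$-trajectory} is a solution of \eqref{eq:sys} that stays in $\D$ and has $\|w_k\|,\|v_k\|\le\epsilon$. It is \emph{noise-free} if $\epsilon=0$. The datum received at time $k$ is $z_k=(y_k,u_{k-1})\in\R^\nu$, where $\nu=p+q$. For trajectories starting at time $0$, $u_{-1}$ is a fixed dummy value. The \emph{exact set} $\mathcal X_k^\epsilon$ consists of the states at time $k$ of all $\epsilon$-trajectories that produce the received data $z_0,\dots,z_k$.

\begin{definition}
System \eqref{eq:sys} is \emph{detectable} if $\diam\mathcal X_k^\epsilon\to0$ as $(k,\epsilon)\to(\infty,0)$, uniformly in the data.
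\end{definition}

On a compact set this agrees with i-IOSS in the sense of \cite{SW}.

\begin{proposition}\label{pr:det}
Under Assumption \ref{as:1}, the following are equivalent.
\begin{enumerate}
\item[(a)] System \eqref{eq:sys} is detectable.
\item[(b)] Any two noise-free trajectories that are defined for all $k\le0$ and have the same data have the same state at time $0$.
\item[(c)] There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that any two noise-free trajectories satisfy
\[
\|x_k-x_k'\|\le\beta(\|x_0-x_0'\|,k)+\gamma\Big(\max_{j\le k}\|z_j-z_j'\|\Big).
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
To obtain (b) from (a) or (c), restrict the trajectories to $[-k,0]$ and let $k\to\infty$.

Assume (b). For each $d>0$ there are $K$ and $\epsilon>0$ such that $\|x_k-x_k'\|\le d$ whenever $k\ge K$ and two $\epsilon$-trajectories have data within $\epsilon$ of each other up to time $k$. Otherwise, take a violating pair for $K=i$, $\epsilon=1/i$, shift the violating time to $0$, and extract a diagonal subsequence. Its limit contradicts (b). This proves (a).

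After decreasing $\epsilon$, the Lipschitz property gives the same conclusion for $k<K$ if also $\|x_0-x_0'\|\le\epsilon$. Apply this to $d_i=2^{-i}\diam\D$, $i\ge0$, obtaining $K_i\uparrow\infty$ and $\epsilon_i\downarrow0$. Choose $\gamma\in\mathcal K$ and a function $\sigma$ decreasing to zero with $\gamma(\epsilon_{i+1})\ge d_i$ and $\sigma(K_{i+1})\ge d_i$. If $d_{i+1}<\|x_k-x_k'\|\le d_i$, then either the data differ by more than $\epsilon_{i+1}$, or $k<K_{i+1}$ and $\|x_0-x_0'\|>\epsilon_{i+1}$. Hence (c) holds with $\beta(s,k)=\sqrt{\gamma(s)\sigma(k)}$.
\end{IEEEproof}

\subsection{Filters of Finite Order and Their Objective}
\begin{definition}
A \emph{filter of order} $m\ge1$ is a recursion
\begin{equation}\label{eq:filter}
\xi_k=G_k(\xi_{k-1},z_k),\qquad \hat x_k=\Psi_k(\xi_k),
\end{equation}
where $\Xi\subset\R^m$, $G_k:\Xi\times\R^\nu\to\Xi$, the value $\xi_{-1}\in\Xi$ is given, and the readouts $\Psi_k$ are arbitrary maps. The filter is \emph{continuous} if every $G_k$ is continuous. It is \emph{definable} if $G_k=G(\cdot,\cdot,\pi_k)$ for one definable map $G$ and an arbitrary sequence of parameter vectors $\pi_k$.
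\end{definition}

Let $\rho(k,\epsilon)$ be the supremum of $\|x_j-\hat x_j\|$ over all $j\ge k$ and all $\epsilon$-trajectories. The filter is \emph{convergent} if $\rho(k,\epsilon)\to0$ as $(k,\epsilon)\to(\infty,0)$. The ball of radius $\rho(k,\epsilon)$ about $\hat x_k$ contains $\mathcal X_k^\epsilon$. Thus a convergent filter yields an SMF with shrinking sets, and it can exist only for a detectable system.

Conversely, if an SMF reports a set determined by $k$ and $\xi_k$, any choice of a point in that set is a readout. Lower bounds on the error of \eqref{eq:filter} are therefore lower bounds on the diameters of guaranteed sets.

\begin{remark}\label{rem:class}
A definable update may be discontinuous. It may use a bounded number of arithmetic operations, roots, logarithms and comparisons. It may also solve semialgebraic optimization problems of fixed size, convex or not, with a semialgebraic rule for ties. Some regularity has to be imposed, since an unrestricted map can pack the whole data history into the digits of one real number.
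\end{remark}

\subsection{Maps That Lower the Dimension}
Two known facts are needed. We include their short proofs.

\begin{proposition}\label{pr:fiber}
Let $\Gamma$ be a continuous map from a closed cube of dimension $m+1$ to $\R^m$. Then $\Gamma$ is constant on some compact connected set that meets two opposite faces of the cube.
\end{proposition}
\begin{IEEEproof}
Lebesgue's covering theorem \cite{HW} states that if finitely many closed sets cover the cube and none meets two opposite faces, then $m+2$ of them share a point. Cover the image of $\Gamma$ by finitely many closed sets of diameter at most $1/j$, with no point in more than $m+1$ of them, and take preimages.

Suppose that no component of a preimage meets two opposite faces. Each component of a compact set is the intersection of its relatively open and closed neighborhoods. Each preimage then splits into finitely many disjoint closed sets, none meeting two opposite faces. This contradicts Lebesgue's theorem. Hence some compact connected set $\mathcal C_j$ meets two opposite faces and has $\diam\Gamma(\mathcal C_j)\le1/j$. A Hausdorff limit of a subsequence of the $\mathcal C_j$ has the required properties.
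\end{IEEEproof}

\begin{proposition}\label{pr:tame}
Let $\Gamma_\pi:[-1,1]^M\to\R^m$ be a definable family of maps. There is $\eta\in(0,1]$, independent of $\pi$, such that each $\Gamma_\pi$ is continuous on some closed subcube of side $\eta$.
\end{proposition}
\begin{IEEEproof}
We use three consequences of cell decomposition \cite{vdD}. The discontinuity sets $\mathcal B_\pi$ form a definable family of sets with empty interior. The members of a definable family have a bounded number of components. If a definable set has empty interior, then all but finitely many of its slices by hyperplanes orthogonal to a coordinate axis have empty relative interior.

Any definable family of subsets of the cube with empty interior can be covered by $O(N^{M-1})$ cubes of side $1/N$ per member (cf.\ \cite{YC}). For $M=1$ the members are finite sets of bounded size. For $M>1$, cut the cube into boxes of side at most $1/N$ by $O(N)$ hyperplanes whose slices have empty relative interior. By induction, each slice is covered by $O(N^{M-2})$ cubes. A point of the set either lies within $1/N$ of a slice in the maximum norm, or belongs to a component contained in one box. This proves the bound.

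For large $N$, independent of $\pi$, one of the $(2N)^M$ closed grid cubes of side $1/N$ therefore misses $\mathcal B_\pi$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}
Let $\tau=1/20$, $\U=[-1,1]\times[0,1]$ and $Sx=(0,x_1,x_2)$. Consider \eqref{eq:sys} with
\begin{equation}\label{eq:form}
f(x,u)=(1-u_2)Sx+u_2F(x)+\tau u_1e_1,\qquad h(x)=x_3,
\end{equation}
where
\begin{equation}\label{eq:F}
\begin{split}
F(x)&=\big(\varphi(x_1)+\tau x_1x_2,\ \varphi(x_2),\ 0\big),\qquad \varphi(s)=s-\tau s^3,\\
\D&=[-2,2]\times[-\tfrac52,\tfrac52]\times[-3,3].
\end{split}
\end{equation}
A step with $u_2=1$ is called a \emph{hold}. Without noise, the output that follows a hold is zero. A time with $u_2<1$ is a \emph{sampling time}. The input $u=(0,0)$ is the \emph{shift} $x\mapsto Sx$.

During a run of holds, the inputs drive $x_1$ in a way that depends on the hidden value of $x_2$. The next shift reveals that value and replaces it by $x_1$. An estimator that has kept all the inputs can now compute the new hidden value. The next theorem shows that a filter of finite order can be kept from ever doing so.

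\begin{theorem}\label{thm:main}
System \eqref{eq:form}--\eqref{eq:F} satisfies Assumption \ref{as:1} and is detectable. However, for every continuous or definable filter of finite order $m$ there is $\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0]$ there is a noise-free trajectory with $\|x_0\|\le2\delta$ along which $\mathcal X_k^0=\{x_k\}$ for all large $k$, while
\[
\limsup_{k\to\infty}\|x_k-\hat x_k\|\ge\sqrt\delta/8 .
\]
For continuous filters one can take $\delta_0=c/(m\log(m+1))$ with an absolute constant $c>0$. For definable filters, $\delta_0$ depends only on $G$.
\end{theorem}

The proof rests on two claims. The first reduces the theorem to the construction of a single \emph{round}. A \emph{checkpoint} is a triple $(k,\xi,b)$ consisting of a time, a filter state, and an admissible value of $x_3$.

\begin{claim}\label{cl:round}
Fix a system of the form \eqref{eq:form}, a filter, a set $J$ of admissible values of $x_2$, and $d>0$. Suppose that to each checkpoint $(k,\xi,b)$ one can assign $a^*\in J$ and a checkpoint $(k',\xi',b')$, $k'>k$, with the following property. For \emph{every} $a'\in J$, some input sequence takes the noise-free system and the filter from
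\[
x_k=(0,a^*,b),\ \xi_k=\xi\quad\text{to}\quad x_{k'}=(0,a',b'),\ \xi_{k'}=\xi',
\]
and the error is at least $d$ at some time in $[k,k']$. Then some noise-free trajectory with $x_0\in\{0\}\times J\times\{0\}$ has error at least $d$ infinitely often.
\end{claim}
\begin{IEEEproof}
All states in $\{0\}\times J\times\{0\}$ give the same $\xi_0$. Iterate the assignment from $(0,\xi_0,0)$. This produces checkpoints and values $a_0^*,a_1^*,\dots$ without any choice of $a'$. Now start at $x_0=(0,a_0^*,0)$, and in round $j$ use the inputs corresponding to $a'=a^*_{j+1}$.
\end{IEEEproof}

The second claim says that any change in $m+1$ consecutive inputs affects the state for some hidden value. Let $X(\theta,a)$ be the value of $x_1$ reached from $(0,a,b)$ under the inputs $(\theta_0,1),\dots,(\theta_m,1)$ for system \eqref{eq:form}--\eqref{eq:F}. With $a_j=\varphi^j(a)$, we have $X(\theta,a)=s_{m+1}$, where
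\begin{equation}\label{eq:s}
s_0=0,\qquad s_{j+1}=(1+\tau a_j)s_j-\tau s_j^3+\tau\theta_j .
\end{equation}

\begin{claim}\label{cl:probe}
There is an absolute constant $c_0>0$ such that the following holds for $0<\delta\le c_0/m$ and $\kappa=\delta^{4m}$. If $\theta,\theta'\in[-\kappa,\kappa]^{m+1}$, then $|X(\theta,a)|\le m\kappa$ for all $a\in[\delta,2\delta]$, and
\[
\max_{a\in[\delta,2\delta]}|X(\theta,a)-X(\theta',a)|\ge\tfrac12\tau\kappa\|\theta-\theta'\|_\infty .
\]
\end{claim}
\begin{IEEEproof}
All the estimates below hold once $c_0$ is small enough. The part of $X$ that is linear in $\theta$ is
\[
\Lambda(\theta,a)=\tau\sum_{j=0}^m\theta_j\prod_{l=j+1}^m(1+\tau a_l)
=\tau g(a)\prod_{l=0}^m(1+\tau a_l),
\]
where $g=\sum_j\theta_jQ_j$ and $Q_j(a)=\prod_{l=0}^j(1+\tau a_l)^{-1}$. We first prove that
\begin{equation}\label{eq:g}
\max_{[\delta,2\delta]}|g|\ge\kappa\quad\text{when }\|\theta\|_\infty=1 .
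\end{equation}
Write $g(a)=\sum_rg_ra^r$.

\emph{Taylor coefficients.} Work with power series modulo $a^{m+1}$, with the submultiplicative norm $\|\sum p_ra^r\|_*=\sum_{r\le m}|p_r|\delta^{2r}$. The operator $(\mathcal Tp)(a)=p(\varphi(a))/(1+\tau a)$ satisfies $Q_j=\mathcal T^jQ_0$. For $r\le m$,
\[
(\mathcal T-I)a^r+\tau a^{r+1}=a^r\,\frac{(1-\tau a^2)^r-1+\tau^2a^2}{1+\tau a},
\]
and the right side has norm at most $3m\tau\delta^{2r+4}$. Thus $\mathcal T-I=-\tau(Z+E)$, where $Z$ is multiplication by $a$, $\|Z\|_*\le\delta^2$, and $\|E\|_*\le3m\delta^4$. Since $\|Q_0-1\|_*\le\delta^2$ and $m\delta\le c_0$,
\[
\|(Z+E)^rQ_0-a^r\|_*\le\delta^{2r}\big[(1+3m\delta^2)^r(1+\delta^2)-1\big]\le\tfrac12\delta^{2r}.
\]
Define $b_r$ by $\sum_j\theta_jt^j=\sum_rb_r(t-1)^r$. Then $g=\sum_rb_r(\mathcal T-I)^rQ_0$ and $1=\|\theta\|_\infty\le\sum_r2^r|b_r|$. Consequently,
\begin{equation}\label{eq:jet}
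\|g\|_*\ge\tfrac12\sum_{r=0}^m|b_r|(\tau\delta^2)^r\ge\tfrac12(\tau\delta^2/2)^m\ge\delta^{3m}.
\end{equation}

\emph{Values on the interval.} For complex $|a|\le\sqrt\delta$ and $l\le m$, induction gives $|a_l|\le\sqrt\delta(1+4\tau\delta)^l\le2\sqrt\delta$. So $g$ is analytic on this disc, with $|g|\le\sum_j2^{j+1}\le8^m$. By Cauchy's estimates, the terms of degree above $8m$ contribute at most $8^m(2\sqrt\delta)^{8m}=2^{11m}\delta^{4m}$ on $[\delta,2\delta]$.

Bernstein's inequality states that a polynomial of degree at most $K$ that is bounded by $1$ on $[-1,1]$ is bounded by $|\zeta+\sqrt{\zeta^2-1}|^K$ at $\zeta\in\mathbb C$, with the branch of modulus at least $1$. Put $\zeta=2t-3$. A polynomial in $t$ of degree at most $K$ that is bounded by $1$ on $[1,2]$ is then bounded by $11^K$ on $|t|=1$. The absolute values of its coefficients therefore sum to at most $(K+1)11^K\le22^K$. Apply this to $\sum_{r\le8m}g_r\delta^rt^r$, for which this sum is at least $\|g\|_*$. By \eqref{eq:jet},
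\[
\max_{[\delta,2\delta]}|g|\ge22^{-8m}\delta^{3m}-2^{11m}\delta^{4m}\ge\delta^{4m}.
\]
This proves \eqref{eq:g}, and hence $\max_a|\Lambda(\theta,a)|\ge\tau\kappa\|\theta\|_\infty$ for every $\theta$.

\emph{Nonlinear terms.} Let $\|\theta\|_\infty\le\kappa$ and $a\in[\delta,2\delta]$. Since $(1+2\tau\delta)^m\le2$, recursion \eqref{eq:s} gives $|s_j|\le2(m+1)\tau\kappa\le m\kappa$. Moreover,
\[
\frac{\partial X}{\partial\theta_j}=\tau\prod_{l=j+1}^m(1+\tau a_l-3\tau s_l^2)
\]
differs from $\partial\Lambda/\partial\theta_j$ by at most $\tau m^3\kappa^2$. Therefore
\[
|X(\theta,a)-X(\theta',a)-\Lambda(\theta-\theta',a)|\le2\tau m^4\kappa^2\|\theta-\theta'\|_\infty .
\]
As $4m^4\kappa\le4(m\delta)^4\le1$, the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The map $\varphi$ is strictly increasing on $[-\frac52,\frac52]$, and $F_1$ is increasing in $x_1$ on $\D$. Evaluation at the corners gives
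\begin{equation}\label{eq:inv}
f(\D\times\U)\subset[-1.9,1.9]\times[-2,2]\times[-2.5,2.5],
\end{equation}
so Assumption \ref{as:1} holds.

\emph{Detectability.} We check Proposition \ref{pr:det}(b). Suppose that $k_1<k_2$ are consecutive sampling times. The outputs $y_{k_i+1}=(1-u_{2,k_i})x_{2,k_i}$ determine $x_{2,k_1}$ and $x_{2,k_2}$. Since $\varphi$ is injective, they also determine
\[
x_{2,k_1+1}=(1-u_{2,k_1})x_{1,k_1}+u_{2,k_1}\varphi(x_{2,k_1}),
\]
and hence $x_{1,k_1}$. The third state is measured. Thus the data up to time $k_2+1$ determine $x_{k_1}$, and the inputs then determine all later states.

If there is at most one sampling time, all sufficiently early steps are holds. For $s,s'\in[-\frac52,\frac52]$ we have
\[
|\varphi(s)-\varphi(s')|\le|s-s'|-\tfrac\tau4|s-s'|^3 .
\]
A distance that obeys this inequality throughout the remote past, and is bounded, must vanish there. Comparison with the zero solution gives $x_2=0$ in the remote past. There the first equation reads $x_{1,k+1}=\varphi(x_{1,k})+\tau u_{1,k}$, so the first components of the two trajectories agree as well. This proves (b).

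\emph{Choice of $\delta$.} Starting from $\xi_k=\xi$, feed the filter the inputs $(\kappa\vartheta_j,1)$, $j=0,\dots,m$, with zero outputs. Denote the resulting filter state by $\Gamma(\vartheta)$, $\vartheta\in[-1,1]^{m+1}$. This map is continuous on a subcube of side $\eta$. For a continuous filter take $\eta=1$. For a definable filter apply Proposition \ref{pr:tame}, with $\xi$, $\kappa$ and $\pi_{k+1},\dots,\pi_{k+m+1}$ as parameters. In both cases $\eta$ is independent of $k$, $\xi$ and $\delta$.

Decreasing the absolute constant $c_0$ where needed below, assume
\begin{equation}\label{eq:delta}
\delta\le c_0,\qquad \delta\big(m\log(1/\delta)+\log(1/\eta)\big)\le c_0 .
\end{equation}
This holds for all $\delta\le\delta_0$, with $\delta_0$ as in the statement, and it implies $m\delta\le c_0$. Put $J=[\delta,2\delta]$ and $R=\sqrt\delta/4$. Given a checkpoint $(k,\xi,b)$, we construct a round in three steps.

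\emph{Step 1: creating an ambiguity.} By Proposition \ref{pr:fiber}, there is a compact connected set $\mathcal C\subset[-\kappa,\kappa]^{m+1}$ of input blocks that all lead to the same filter state. It contains two points at distance $\eta\kappa$ in the maximum norm. The set $\mathcal C$ does not depend on the hidden value, because holds produce zero outputs. Apply Claim \ref{cl:probe} to these two points and let $a^*\in J$ be a maximizer. Then $X(\mathcal C,a^*)$ is a subinterval of $[-R,R]$ with half-length at least
\[
\tfrac14\tau\eta\kappa^2\ge\eta\delta^{9m}.
\]
Start the system at $(0,a^*,b)$. All later inputs of the round will be the same for every $\theta\in\mathcal C$.

\emph{Step 2: enlarging it.} During the first $10\delta^{-2}$ holds of the round, $x_2\in[\delta/2,2\delta]$, because $\varphi^l(a^*)\ge\varphi^l(\delta)\ge\delta-l\tau\delta^3$. For such $x_2$ and $|x_1|\le R$,
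\[
\partial F_1/\partial x_1=1+\tau(x_2-3x_1^2)\ge1+\tau\delta/4 .
\]
Consider a subinterval of $[-R,R]$ with midpoint $s$ and half-length $\ell$. The \emph{centering hold} uses $u_1=-F_1(s,x_2,0)/\tau$, which satisfies $|u_1|\le10\sqrt\delta\le1$. It maps the interval onto a set containing the interval of half-length $(1+\tau\delta/4)\ell$ centered at zero.

Apply $T=\lceil\delta^{-2}\rceil$ centering holds, each time retaining the part of this centered interval that lies in $[-R,R]$. By \eqref{eq:delta},
\[
(1+\tau\delta/4)^T\eta\delta^{9m}\ge e^{\tau/(8\delta)}\eta\delta^{9m}\ge1 .
\]
Hence $x_1$ now takes every value in $[-R,R]$ as $\theta$ ranges over $\mathcal C$. The filter state, and therefore $\hat x$, is the same for all these $\theta$.

\emph{Step 3: passing it on.} Let $I=[R/2,R]$ if $\hat x_1\le0$, and $I=[-R,-R/2]$ otherwise. The error is at least $R/2=\sqrt\delta/8$ whenever $x_1\in I$. One more centering hold maps $I$ onto a set containing $[-R/4,R/4]\supset J$. The round has used $m+T+2\le10\delta^{-2}$ holds, as required in Step 2.

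Finally apply the shift. The new output $b'$ is the last value of $x_2$, which does not depend on $\theta$. So the new filter state $\xi'$ does not depend on $\theta$ either. For every $a'\in J$, some $\theta\in\mathcal C$ passes through $I$ and ends at $(0,a',b')$.

Claim \ref{cl:round} now supplies the trajectory. Each round ends with a sampling time, so $\mathcal X_k^0=\{x_k\}$ from the end of the second round onward.
\end{IEEEproof}

In optimization-based estimation, i-IOSS is often required with the disturbance treated as a further input \cite{ART,KM}. System \eqref{eq:form}--\eqref{eq:F} lacks this stronger property, since a positive constant disturbance in its second equation makes the first one bistable. For continuous filters, the stronger property does not remove the obstacle. Replace \eqref{eq:F} by
\begin{equation}\label{eq:F2}
\begin{split}
F(x)&=\big((1-\tau x_2^2)\chi(x_1),\ \chi(x_2),\ 0\big),\qquad\chi(s)=s-\tau s^5,\\
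\D&=[-1.2,1.2]\times[-1.3,1.3]\times[-1.4,1.4].
\end{split}
\end{equation}

\begin{theorem}\label{thm:robust}
System \eqref{eq:form}, \eqref{eq:F2} satisfies Assumption \ref{as:1} and Proposition \ref{pr:det}(c) when $(u,w)\in\U\times[-\tau,\tau]^3$ is regarded as its input. Nevertheless, for every continuous filter of finite order there is a trajectory with $w=0$ and $v=0$ along which the error does not tend to zero.
\end{theorem}
\begin{IEEEproof}
The map $\chi$ is strictly increasing on $[-1.3,1.3]$, with $\chi(1.2)<1.1$ and $\chi(1.3)<1.2$. This gives invariance of $\D$. Also
\[
|\chi(s)-\chi(s')|\le|s-s'|-\tfrac{\tau}{16}|s-s'|^5 .
\]
Compare two trajectories on $k\le0$ with the same $u$, $w$ and $h(x)$. Two sampling times determine the state as before. Otherwise, the last inequality shows that the second components agree in the remote past, and then that the first components do. Proposition \ref{pr:det} gives (c).

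Fix a continuous filter of order $m$ and distinct $\sigma_0,\dots,\sigma_m\in[1,2]$. Exponentials with distinct rates are linearly independent. So there are continuous functions $p_0,\dots,p_m$ for which $\int_0^1p_i(t)e^{-\tau\sigma_j^2(1-t)}dt$ equals $3$ if $i=j$ and $0$ otherwise. Put $p_\theta=\sum_i\theta_ip_i$ for $\theta\in[-1,1]^{m+1}$.

Let $M$ be a large integer, $\delta=M^{-1/2}$, and $J=\{\pm\delta\sigma_j:0\le j\le m\}$. From $(0,\pm\delta\sigma_j,b)$ apply $M$ holds with $u_{1,l}=\delta^3p_\theta(l/M)/\tau$, $0\le l<M$. These inputs lie in $[-1,1]$. Along the way $x_{2,l}^2=\sigma_j^2/M+O(M^{-2})$, and $s_l=x_{1,l}/\delta$ satisfies $|s_l|\le\max|p_\theta|$. Hence
\[
s_{l+1}=\Big(1-\frac{\tau\sigma_j^2}{M}\Big)s_l+\frac{p_\theta(l/M)}{M}+O(M^{-2}),
\]
uniformly in $\theta$, $j$ and $l$. The solution is a Riemann sum up to a vanishing error, so $s_M\to3\theta_j$ uniformly. Fix $M$ such that $|s_M-3\theta_j|\le1$ for all $\theta$ and $j$.

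Given a checkpoint $(k,\xi,b)$, Proposition \ref{pr:fiber} gives an index $j$ and a connected set $\mathcal C$ that joins the faces $\theta_j=\pm1$ and on which the filter state after the holds is constant. Choose the sign of $a^*=\pm\delta\sigma_j$ so that $a^*\hat x_{2,k}\le0$. The error at time $k$ is then at least $\delta$. As $\theta$ ranges over $\mathcal C$, the final value of $x_1$ covers $[-2\delta,2\delta]\supset J$. A shift completes the round, and Claim \ref{cl:round} applies.
\end{IEEEproof}

Both constructions use a continuum of input values. The next theorem shows that finitely many values could not suffice. It includes systems without inputs.

\begin{theorem}\label{thm:finite}
Let Assumption \ref{as:1} hold and let $\U$ be finite. Then system \eqref{eq:sys} is detectable if and only if it has a convergent filter of the form
\begin{equation}\label{eq:kkl}
\xi_{i,k}=\lambda_i^\nu\xi_{i,k-1}+\sum_{l=1}^\nu\lambda_i^{l-1}z_{l,k},\qquad\hat x_k=\Psi(\xi_k),
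\end{equation}
with $i=1,\dots,2n+1$, $\lambda_i\in(0,1)$, $\xi_{-1}=0$, and $\Psi$ continuous.
\end{theorem}
\begin{IEEEproof}
Necessity was noted in Section \ref{sec:prelim}. For sufficiency, let $\mathcal H$ be the set of noise-free trajectories on $k\le0$, which is compact in the product topology. Let $\mathcal Z$ be the set of their data sequences. For $r\in(0,1)$, give $\mathcal Z$ the metric $\sup_{j\ge0}r^j\|z_{-j}-z'_{-j}\|$.

Fixing the last $N+1$ inputs, and fixing $x_{-N}$ to within $(r/L)^N$, determines a point of $\mathcal Z$ to within $O(r^N)$. This requires $O(|\U|^N(L/r)^{nN})$ choices. The upper box dimension of $\mathcal Z$ is thus at most
\[
n+\frac{\log(|\U|L^n)}{\log(1/r)}.
\]
Choose $r$ so small that this is less than $n+\frac12$. Then $\mathcal Z\times\mathcal Z$ has Hausdorff dimension less than $2n+1$.

Define $T_z(\lambda)=\sum_{j\ge0}\sum_{l=1}^\nu z_{l,-j}\lambda^{j\nu+l-1}$. For $z\ne z'$, the difference $g=T_z-T_{z'}$ is a nonzero analytic function on the unit disc. Each derivative of $g$, in the maximum norm on $[0,r/2]$, is Lipschitz in $(z,z')$. Call a tuple in $(0,r/2)^{2n+1}$ \emph{bad} if all its entries are zeros of one such $g$.

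Fix positive integers $N,j_1,\dots,j_{2n+1}$ and closed intervals $I_i\subset(0,r/2)$ with rational endpoints. Consider the pairs $(z,z')$ such that, for every $i$, $|g^{(j_i)}|\ge1/N$ on $I_i$ and $g^{(j_i-1)}$ vanishes somewhere in $I_i$. This zero is unique. By the mean value theorem it is a Lipschitz function of the pair. The resulting tuples of zeros therefore form a Lebesgue null set in $\R^{2n+1}$. Zeros of $g$ have finite multiplicity, so every bad tuple lies in one of these countably many sets. Fix a tuple $(\lambda_i)$ that is not bad.

The continuous map $\Theta=(T_z(\lambda_i))_i$ on $\mathcal H$ determines the data. By Proposition \ref{pr:det}(b) it determines $x_0$. Compactness gives $x_0=\Psi\circ\Theta$ for a continuous map $\Psi$ on $\Theta(\mathcal H)$. Extend $\Psi$ to a bounded continuous map on $\R^{2n+1}$ by Tietze's theorem.

If \eqref{eq:kkl} were not convergent, there would be $\epsilon_i$-trajectories, $\epsilon_i\to0$, with errors bounded away from zero at times $k_i\to\infty$. Shift $k_i$ to $0$ and extract a subsequence converging to an element of $\mathcal H$. The filter states converge to its image under $\Theta$, by dominated convergence. The errors then tend to zero, which is a contradiction.
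\end{IEEEproof}

\begin{remark}
Theorem \ref{thm:finite} bounds the memory, not the cost of evaluating $\Psi$. Small initial sets can be exploited with $n$ more variables. If $x_0$ is known to within $\rho_0$ of a point of $\D$, an open-loop copy of the system gives a guaranteed ball of radius $L^k(\rho_0+k\epsilon)$. The smaller of this radius and $\rho(k,\epsilon)$ tends to zero uniformly in $k$ as $(\rho_0,\epsilon)\to0$.
\end{remark}

\section{Attainable Accuracy of Continuous Filters}\label{sec:rate}
For system \eqref{eq:form}--\eqref{eq:F}, define
\[
\mathcal E(m)=\inf\ \limsup_{k\to\infty}\ \sup\|x_k-\hat x_k\| .
\]
The infimum is over continuous filters of order $m$, and the supremum is over noise-free trajectories. Unlike in Theorem \ref{thm:main}, the worst trajectory may depend on $k$.

\begin{theorem}\label{thm:rate}
There are absolute constants $c,C>0$ such that, for $m\ge2$,
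\[
c\,(\log m)^{-1/2}\le\mathcal E(m)\le C(\log m)^{-1/2}.
\]
The upper bound is achieved by storing a sliding window of the data.
\end{theorem}
\begin{IEEEproof}
Below, $c$ and $C$ denote absolute positive constants. We use
\begin{equation}\label{eq:decay}
a^{-2}+2\tau\le\varphi(a)^{-2}\le a^{-2}+3\tau,
\end{equation}
where the first inequality holds for $0<|a|\le\frac52$ and the second for $0<|a|\le1$.

\emph{Upper bound.} Compare two trajectories during $j$ consecutive holds with common inputs. By \eqref{eq:decay}, both second components are at most $(2\tau i)^{-1/2}$ in absolute value after $i\ge1$ holds. Their difference does not increase. The distance $d=|x_1-x_1'|$ obeys $d^+\le(1+\tau|x_2|)d+2\tau|x_2-x_2'|$, so
\begin{equation}\label{eq:grow}
\|x_j-x_j'\|\le Ce^{C\sqrt j}\|x_0-x_0'\| .
\end{equation}
During the second half of the holds, both second components are bounded by $\alpha=(\tau j)^{-1/2}$. With $\mu=\max(|x_1|,|x_1'|)\in[d/2,2]$,
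\[
d^+\le d\big(1-\tfrac34\tau\mu^2\big)+2\tau\alpha\mu\le d-\tau\mu\big(\tfrac38d^2-2\alpha\big).
\]
Thus $d^+\le d-\tau d^3/8$ if $d^2\ge16\alpha$, and always $d^+\le d+4\tau\alpha$. It follows that
\begin{equation}\label{eq:shrink}
\|x_j-x_j'\|\le Cj^{-1/4}.
\end{equation}

Now take two trajectories with equal data over $N$ steps, with $N$ large. If there are two sampling times, the final states agree. If there is none, \eqref{eq:shrink} applies with $j=N$. Suppose there is exactly one, followed by $j$ holds. If $C\sqrt j\ge\frac18\log N$, then \eqref{eq:shrink} bounds the final distance by $O((\log N)^{-1/2})$. Otherwise at least $N/2$ holds precede the sampling time, and \eqref{eq:shrink} and \eqref{eq:grow} give $O(N^{-1/4}N^{1/8})$. A shift register of order $3(N+1)$ stores the window, and the readout selects any state consistent with it. Bounded values of $m$ are covered by enlarging $C$.

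\emph{Lower bound.} Take $\delta=\delta_0$ in Theorem \ref{thm:main}. Follow its trajectory for any number of rounds, and stop the next round after Step 2. This gives two trajectories with $x_1=\pm R$, a common $x_2\in[\delta/2,2\delta]$, and a common filter state.

Apply the input $(1,1)$. The first components become $\tau\pm R'$ with $R\le R'\le2R$. Next apply $(u_1,\frac12)$, with $u_1$ chosen to make the two first components opposite. Since $\frac12\le\partial F_1/\partial x_1\le2$ for $x_1\in[0,2\tau]$, we have $|u_1|\le1$. Both trajectories now have $|x_1|\ge R/4$ and $x_2\ge\tau/4$, and their outputs still agree.

Apply the input $(0,1)$ for $N$ steps. By \eqref{eq:decay}, $x_2\ge\alpha:=cN^{-1/2}$ throughout. The sign of $x_1$ is preserved. Its magnitude grows by a factor of at least $1+\tau\alpha/2$ while it is below $\sqrt{\alpha/2}$. By monotonicity of $F_1$ in $x_1$, it cannot fall back below this level. Hence
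\[
|x_1|\ge\min\big\{\sqrt{\alpha/2},\ (1+\tau\alpha/2)^NR/4\big\}
\]
at the end. For $N=\lceil C\log^2(1/\delta)\rceil$, the right side is at least $c(\log m)^{-1/2}$. The two trajectories have the same estimate and opposite signs of $x_1$, so one of them has at least this error. This happens at arbitrarily late times.
\end{IEEEproof}

\section{Application Example}\label{sec:example}
System \eqref{eq:form}--\eqref{eq:F} has the control-affine form considered in \cite{BS}:
\[
x_{k+1}=Sx_k+B(x_k)u_k+w_k,\qquad B(x)=\begin{bmatrix}\tau e_1&F(x)-Sx\end{bmatrix}.
\]
All of its nonlinearity lies in the $3\times2$ matrix $B(x)$. Its SDC matrices are $A=S$ and $H=[0\ \ 0\ \ 1]$, and
\[
\begin{bmatrix}H\\HA\\HA^2\end{bmatrix}=\begin{bmatrix}0&0&1\\0&1&0\\1&0&0\end{bmatrix}.
\]
So the rank condition of \cite{BS} holds with three measurements. By \eqref{eq:inv}, the compactness assumption of \cite{BS} holds for $\|w_k\|\le0.1$. In addition, the system is detectable uniformly over all inputs.

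The SDC-SMF stores a center and a shape matrix, so it has order $9$. Fix the number of points in its random search. Fix also a semialgebraic rule for selecting a solution of each semidefinite program, with a default value when there is none. The update is then semialgebraic, and the sampled points and the noise shape matrices are parameters $\pi_k$.

Let the initial ellipsoid contain a neighborhood of the origin. Theorem \ref{thm:main} gives, for every realization of the samples, a noise-free trajectory on which the filter does not converge. The lower bound on the error does not improve when the design noise bounds are decreased. Thus the asymptotic convergence discussed in \cite{BS} does not extend to systems with inputs, even when detectability is added to the assumptions.

By Remark \ref{rem:class}, the same conclusion holds for definable implementations of zonotopic filters of bounded order and of finite banks of extended Kalman filters. It also holds for moving horizon estimators with any fixed horizon, definable costs and tie rules, and a definable recursion for a finite-dimensional prior. On the other hand, if the input is confined to any finite subset of $\U$, however large, Theorem \ref{thm:finite} provides a convergent filter of order $7$.

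\section{Conclusion}\label{sec:conclusion}
For Lipschitz discrete-time systems on a compact invariant set with finitely many input values, convergence of the exact set-membership filter is equivalent to the existence of a convergent continuous filter of order $2n+1$. With a continuum of input values this equivalence fails in every finite order, for both continuous and definable filters, already for a polynomial system with three states. A general convergence theory for such filters must therefore assume more than detectability, or allow the memory to grow. The weakest additional assumption, and the corresponding question in continuous time, are not settled here.

\end{document}
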